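# The Gibbs Algorithm Privately Learns Deep Nets of Any Width at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an open problem at COLT 2022, Bassily, Mohri and Suresh asked whether neural nets with Frobenius-bounded layers admit a differentially private margin guarantee that does not depend on the number of neurons. We prove that they do. For depth-$L$ sigmoidal nets with normalized margin $\gamma$, we give a pure $\varepsilon$-private learner whose excess error on $n$ samples is of order

$$\frac{L^{3/2}}{\gamma\sqrt n}+\frac{L^3\log(e+\gamma^2\varepsilon n)}{\gamma^2\varepsilon n},$$

at every width and input dimension. At fixed depth we prove a matching lower bound, including the logarithm. Width-free guarantees also hold for ReLU and for every other Lipschitz activation vanishing at zero. The learner samples the Gibbs measure of a Frobenius-regularized loss whose regularization does not depend on the size of the net, following the approach of Kumar, Jha and Mukherjee to depth-two nets. The main new step is to simulate an arbitrarily wide net by a narrow trigonometric net that has standard Gaussian noise on every weight.

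## 1 Introduction

Neural nets are routinely trained on personal data, often with far more neurons than examples. Without a privacy requirement, learning theory can accommodate this: if the Frobenius norms of the layers are bounded, then a net that fits the data with a margin generalizes, however wide it is. Differential privacy threatens this picture, because the usual private algorithms pay for every parameter that they randomize. Bassily, Mohri and Suresh (2022a) removed the cost of the input dimension, but a cost linear in the width remained. They posed its removal as an open problem (Bassily et al., 2022b).

Our tool is the *Gibbs algorithm*. Given a sample $S$, a score $\Phi_S$ on the weights $U$ of a net, and $t>0$, it outputs one draw from

$$\mu_S(dU)\ \propto\ \exp\Big(-t\,\Phi_S(U)-\tfrac12\|U\|_F^2\Big)\,dU. \tag{1}$$

Kumar, Jha and Mukherjee (2025) showed that an amount of Frobenius regularization independent of the width makes such measures a means of learning depth-two nets by Langevin Monte Carlo (LMC). Their stability analysis rests on a pointwise bound on $d\mu_S/d\mu_{S'}$ for samples differing in one example. They do not consider privacy, but this bound is a guarantee of pure differential privacy.

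The obstacle to using it is accuracy. Their estimate of the empirical loss under $\mu_S$ grows linearly with the number of weights. We show that, on a suitable architecture, the number of weights can be replaced by a function of the depth and the margin.

### 1.1 Summary of Results

Write

$$\Psi(u)=\frac{\log(e+u)}{e+u}.$$

Theorem 4.1 gives an $\varepsilon$-private Gibbs algorithm that competes with sigmoidal nets of all widths at once. Its test error exceeds their best empirical margin loss by $O\big(L^{3/2}/(\gamma\sqrt n)+L^3\Psi(\gamma^2\varepsilon n)\big)$. Theorem 4.2 gives the corresponding lower bound. Thus, *at fixed depth and for $\gamma\le1/7$, the optimal width-free margin guarantee under pure privacy is*

$$\Theta\Big(\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}+\Psi(\gamma^2\varepsilon n)\Big).$$

Theorem 4.3 covers general Lipschitz activations with a simpler score, the number of training mistakes. It also gives a finite implementation and an LMC implementation. All the upper bounds follow from the simulation result in Theorem 4.4.

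### 1.2 Comparison To Existing Literature

The best previous guarantee known to us is that of Bassily et al. (2022a). For sigmoidal nets of width $p$, in our notation and up to logarithms and factors exponential in $L$, its excess term is

$$\frac{\sqrt p}{\gamma\sqrt n}+\frac{p}{\gamma^2\varepsilon n}.$$

*Firstly,* we remove $p$ from both terms without worsening the power of $\gamma$. The remaining explicit dependence on depth is polynomial.

*Secondly,* we determine the logarithms. The statistical term needs none and the privacy term needs exactly one. The lower bound already holds for halfspaces. So at fixed depth, arbitrarily wide nets need the same order of private data as linear classifiers.

*Thirdly,* the earlier algorithm searches a cover whose size is exponential in the width. The algorithm of Theorem 4.3(b) has a running time independent of the width. At fixed depth and margin, that time is polynomial in $n$ and linear in the input dimension.

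## 2 Related Works

We review the two subjects involved and indicate the ideas that we borrow from each.

### 2.1 Review of Size-Independent Bounds for Neural Nets

Golowich et al. (2018) proved width-free Rademacher bounds under Frobenius constraints for positively homogeneous activations. Other Lipschitz activations were treated by Vardi et al. (2022) at depth two and by Magen and Shamir (2023) at larger depth, with additional logarithmic factors. Such bounds do not by themselves give private learners, since the covers behind them may depend on the data.

Gaussian perturbation of weights is the basis of PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). Applied directly to a deep net, it incurs a factor of the width (Neyshabur et al., 2018). Biggs and Guedj (2022) use exact Gaussian averaging for shallow nets with a special activation.

Our simulation uses the Fourier sampling argument of Barron (1993). Related ideas are the sampling of deep nets by Barron and Klusowski (2018) and the unbiased compression of Daniely and Granot (2019). The simulating architecture stacks the features of Rahimi and Recht (2007), as in Cutajar et al. (2017).

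### 2.2 Review of Gibbs Measures in Private Learning

The measure (1) is the exponential mechanism of McSherry and Talwar (2007) with a Gaussian base measure. Beimel et al. (2019) characterized pure private learning by the existence of a suitable data-independent distribution over hypotheses. Theorem 4.4 supplies such a distribution for nets with a margin. For halfspaces, Nguyen et al. (2020) obtained dimension-free private sample bounds of order $1/\gamma^2$, up to logarithms and at fixed accuracy and privacy.

The division of a risk bound for (1) into an almost-minimization step and a generalization step appears in Raginsky et al. (2017) and Kumar et al. (2025). For generalization we use the exponential-moment method of Catoni (2007). A private score that adds an error term to a disagreement term, and minimizes over a comparator, was used by Li et al. (2024). Our lower bound is a coordinatewise packing argument, in the manner of Hardt and Talwar (2010) and Acharya et al. (2021). The separate question of isoperimetry for posteriors of wide nets is studied by Tiwary et al. (2026).

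## 3 The Mathematical Setup of Neural Nets and the Private Gibbs Algorithm

Throughout, $C$ and $c$ denote positive absolute constants, $L\ge2$, and $\varepsilon\in(0,1]$.

**Definition 1 (Frobenius-Bounded Nets).** Let $\sigma:\mathbb R\to\mathbb R$ be $\eta$-Lipschitz with $\sigma(0)=0$. On inputs $x\in\mathbb R^d$ with $\|x\|\le r$, consider the real-valued nets

$$x\mapsto W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x)\big),\qquad \|W_l\|_F\le\Lambda,$$

with hidden layers of arbitrary finite widths. The *sigmoidal* case is $\sigma(z)=\tanh(\eta z)$. A margin $\rho>0$ corresponds to the *normalized margin*

$$\gamma=\frac{\rho}{r\eta^{L-1}\Lambda^L}.$$

We assume $\gamma\le1$, since no net attains a larger margin.

For $s>0$ put $\sigma_s(z)=\sigma(sz/\eta)/s$. This function is $1$-Lipschitz, and $\sigma_s(bz)=b\,\sigma_{sb}(z)$ for $b>0$. Divide the input by $r$, each matrix by $\Lambda$, and the output by $r\eta^{L-1}\Lambda^L$. With $s_l=r(\eta\Lambda)^l$, the net becomes

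$$z_1=W_1x,\qquad z_{l+1}=W_{l+1}\sigma_{s_l}(z_l),\qquad f(x)=z_L, \tag{2}$$

where now $\|x\|\le1$ and $\|W_l\|_F\le1$. We use this normalization from now on. Let $\mathcal F$ be the class of all nets (2). Those with rational entries in every $W_l$ form a countable, uniformly dense subclass $\mathcal F_0$.

**Definition 2 (Risk and Margin Loss).** Let $S=((x_i,y_i))_{i=1}^n$ be drawn i.i.d. from a distribution $P$ on $\{\|x\|\le1\}\times\{\pm1\}$. Define

$$\mathcal R(g)=P\big(y\,g(x)\le0\big),\qquad \mathrm{OPT}_S=\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n\mathbf 1\{y_if(x_i)\le\gamma\}.$$

**Definition 3 (Differential Privacy; Dwork et al., 2006).** An algorithm $\mathcal A$ is $(\varepsilon,\delta_0)$-private if

$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta_0$$

for all events $E$ and all $S,S'$ differing in one example. It is $\varepsilon$-private if this holds with $\delta_0=0$.

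### 3.1 The Fourier Constant of an Activation

The activation enters our simulation through a single number $\kappa$. Set $\tau=\gamma/(24L)$.

**Lemma 3.1 (Trigonometric Approximation at Every Scale).** There are an integer $\Omega\le C/\tau$ and a number $\kappa\ge1$ with the following property. For every $s>0$ there are a $1$-Lipschitz function $\psi_s:\mathbb R\to\mathbb R$, equal to $\sigma_s$ on $[-1,1]$, and a trigonometric polynomial

$$T_s(z)=\sum_{m=0}^{\Omega}c_{s,m}\sin(mz+\theta_{s,m}),\qquad c_{s,m}\ge0,$$

such that $\|\psi_s-T_s\|_\infty\le\tau$ and $\sum_m(1+m)c_{s,m}\le\kappa$. One can take:

1. $\kappa\le C$ in the sigmoidal case;
2. $\kappa\le C(1+V)\log(2L/\gamma)$ if $\sigma'/\eta$ has total variation at most $V$, as ReLU does with $V=1$;
3. $\kappa\le C\sqrt{L/\gamma}$ in all cases.

The proof is in Appendix A.1. We write $D=\kappa^4L^3/\gamma^2$.

### 3.2 The Gibbs Algorithm

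**Definition 4 (The Student Net).** Given $\delta\in(0,1/2]$, let

$$k=\big\lceil C_0\kappa^2L^2\gamma^{-2}\log(1/\delta)\big\rceil,$$

where $C_0$ is an absolute constant fixed in Appendix A.2. The weights $U$ consist of $U_1\in\mathbb R^{k\times(d+1)}$, matrices $U_l\in\mathbb R^{k\times2k}$ for $1<l<L$, and $U_L\in\mathbb R^{1\times2k}$. Define

$$h_0=\begin{pmatrix}x\\ \sqrt{1-\|x\|^2}\end{pmatrix},\qquad h_l=\frac1{\sqrt k}\begin{pmatrix}\sin(U_lh_{l-1})\\ \cos(U_lh_{l-1})\end{pmatrix}\quad(1\le l<L),\qquad g_U(x)=\frac{U_Lh_{L-1}}{\sqrt k}.$$

Every $h_l$ is a unit vector. Let $N$ be the number of weights, and let $\Gamma$ be the standard Gaussian measure on $\mathbb R^N$.

**Definition 5 (Gibbs Algorithm).** For a bounded measurable score $\Phi_S$ and $t>0$, set

$$Z_S=\int e^{-t\Phi_S}d\Gamma,\qquad d\mu_S=Z_S^{-1}e^{-t\Phi_S}d\Gamma .$$

The algorithm draws $U\sim\mu_S$ and outputs $g_U$.

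The next lemma is the density-ratio bound of Kumar et al. (2025, Lemma B.4). In the language of privacy it is due to McSherry and Talwar (2007).

**Lemma 3.2 (Privacy of the Gibbs Algorithm).** If $|\Phi_S-\Phi_{S'}|\le b$ whenever $S,S'$ differ in one example, then the Gibbs algorithm is $2tb$-private. This holds for any data-independent base measure in place of $\Gamma$.

*Proof.* Both $e^{-t\Phi_S}/e^{-t\Phi_{S'}}$ and $Z_{S'}/Z_S$ are at most $e^{tb}$. ∎

We use two scores. The first counts mistakes:

$$M_S(U)=\sum_{i=1}^n\mathbf 1\{y_ig_U(x_i)\le0\}.$$

For the second, let $\varphi(z)=\min\{1,\max\{0,2-2z/\gamma\}\}$, which equals $1$ for $z\le\gamma/2$ and $0$ for $z\ge\gamma$. Set

$$\Phi^\star_S(U)=\inf_{f\in\mathcal F_0}\sum_{i=1}^n\Big[\varphi(y_if(x_i))+2\cdot\mathbf 1\{|g_U(x_i)-f(x_i)|\ge\gamma/8\}\Big]. \tag{3}$$

## 4 Main Results on Privately Learning Nets of Any Width

**Theorem 4.1 (Width-Free Private Margin Guarantee).** In the sigmoidal case, run the Gibbs algorithm with score $\Phi_S^\star$, $t=\varepsilon/6$ and $\delta=1/(e+\gamma^2\varepsilon n)$. It is $\varepsilon$-private. For every $d$, every $P$ and every $\beta\in(0,1)$, with probability at least $1-\beta$ over $S$ and $U$,

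$$\mathcal R(g_U)\le \mathrm{OPT}_S+C\left(\frac{L^{3/2}}{\gamma\sqrt n}+L^3\,\Psi(\gamma^2\varepsilon n)+\sqrt{\frac{\log(2/\beta)}n}+\frac{\log(2/\beta)}{\varepsilon n}\right).$$

The proof is in Appendix B.2. The algorithm does not depend on $\beta$, so integrating over $\beta$ bounds the expected excess by a constant times the first two terms. Appendix C shows that both terms are needed.

**Theorem 4.2 (Matching Lower Bound).** In the sigmoidal case, let $\gamma\le1/7$ and $n\ge1$. There is a dimension $d$ such that, for every $\varepsilon$-private algorithm $\mathcal A$, some distribution $P$ satisfies

$$\mathbb E\big[\mathcal R(\mathcal A(S))-\mathrm{OPT}_S\big]\ge c\left(\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}+\Psi(\gamma^2\varepsilon n)\right).$$

The algorithm may output any classifier.

**Remark.** Our learners are improper: they output a student net, which need not belong to $\mathcal F$. Also, (3) involves an infimum over nets, and we claim no running time for Theorem 4.1. The next theorem avoids that infimum at the price of logarithmic factors.

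**Theorem 4.3 (General Activations and Implementations).** Let $\sigma$ be as in Definition 1, $n\ge2$ and $\beta\in(0,1)$. Put

$$\delta=1/n,\qquad H=D\log n+\log(2/\beta),\qquad t=\min\{\varepsilon/2,\sqrt{H/n}\},$$

and consider the guarantee

$$\mathcal R(g_U)\le\mathrm{OPT}_S+C\Big(\sqrt{\frac Hn}+\frac{H}{\varepsilon n}\Big). \tag{4}$$

- **(a)** The Gibbs algorithm with score $M_S$ is $\varepsilon$-private and satisfies (4) with probability at least $1-\beta$.
- **(b)** The same conclusions hold for an algorithm that uses $d\,n^{O(D)}\log(2/\beta)$ elementary real operations and random draws.
- **(c)** For every $\delta_0\in(0,1)$, LMC on a smoothed score, with a data-independent step size and number of steps, is $(\varepsilon,\delta_0)$-private and satisfies (4) with probability at least $1-\beta-\delta_0$.

By Lemma 3.1, $D=O(L^3\gamma^{-2}\log^4(2L/\gamma))$ for ReLU, and $D=O(L^5\gamma^{-4})$ for every activation in Definition 1. The proof is in Appendix B.3.

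Both upper bounds rest on the following result, proved in Appendix A.2.

**Theorem 4.4 (Simulation by a Noisy Student).** Let $K=6\kappa^2Lk$, so that $K\le CD\log(1/\delta)$. For every $f\in\mathcal F$ there is a probability measure $Q_f$ on the student's weights such that

$$\mathrm{KL}(Q_f\|\Gamma)\le K,\qquad \mathbb E_{Q_f}\|U\|_F^2\le2K+N,$$

and, for every $\|x\|\le1$,

$$Q_f\big(|g_U(x)-f(x)|\ge\gamma/8\big)\le\delta.$$

### 4.1 Sketch of the Proof of the (Main) Theorem 4.1

To obtain Theorem 4.4, we expand each neuron of $f$ in sines and sample $k$ neuron–frequency pairs per layer. The student's hidden vectors have norm one, so standard Gaussian noise on the weights adds standard Gaussian noise to each phase. On average this only multiplies a sine by $e^{-1/2}$, which we can undo. Individual neurons may therefore be very noisy while the layer is accurate to order $k^{-1/2}$. This keeps the cost in relative entropy at order $\gamma^{-2}$.

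Three steps remain. (i) Lemma 3.2 gives privacy. (ii) Comparing $\mu_S$ with $Q_f$ bounds $-\log Z_S$, with $K$ in place of the number of weights. (iii) The first term of (3) generalizes by a Rademacher bound without logarithms, and the second generalizes at a fast rate by another use of $Q_f$.

## 5 Discussion

At fixed depth, width has no statistical cost for private learning of sigmoidal nets with a margin. Several questions remain.

(a) Our lower bound does not grow with $L$, and we do not know the optimal dependence on depth.

(b) Theorem 4.2 concerns pure privacy. Approximate privacy may permit a smaller second term.

(c) Theorem 4.3(b) takes time exponential in $D$, and part (c) uses a log-Sobolev constant that can be exponentially small. It would be useful to find conditions on the data under which the student's Gibbs measure can be sampled quickly.

## Appendix A. Proof of the Simulation Theorem

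### A.1 Proof of Lemma 3.1

Let $\chi$ equal $1$ on $[-1,1]$, vanish outside $[-\pi/2,\pi/2]$, and be continuous and affine on the two remaining intervals. Define

$$\psi_s(z)=\int_0^z\chi\,\sigma_s'\qquad(|z|\le\pi/2).$$

Extend it by $\psi_s(\pi-z)=\psi_s(z)$, and then $2\pi$-periodically. The result is $1$-Lipschitz, is bounded by $\pi/2$, and equals $\sigma_s$ on $[-1,1]$.

Put $a_s(m)=\int\chi(z)\sigma_s'(z)e^{-imz}dz$. The $m$-th complex Fourier coefficient of $\psi_s'$ is $(a_s(m)-(-1)^ma_s(-m))/(2\pi)$. So for $m\ge1$, the real harmonic of $\psi_s$ at frequency $m$ has amplitude at most $2|a_s(m)|/(\pi m)$.

For each integer $\Omega\ge1$ there is a nonnegative trigonometric polynomial $J$ of degree at most $\Omega$ with $\int_{-\pi}^\pi J=1$ and $\int_{-\pi}^\pi|z|J(z)\,dz\le C_J/\Omega$, where $C_J$ is absolute. This is Jackson's kernel (DeVore and Lorentz, 1993, Chapter 7). Take $\Omega=\lceil C_J/\tau\rceil$ and $T_s=\psi_s*J$. Then $\|T_s-\psi_s\|_\infty\le\tau$, and convolution with $J$ increases no amplitude. We may therefore take

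$$\kappa=2+2\sup_{s>0}\sum_{m=1}^\Omega|a_s(m)|.$$

It remains to bound this sum in the three cases.

1. Here $\sigma_s'(z)=\operatorname{sech}^2(sz)$. Since $\operatorname{sech}$ is a characteristic function, $\sigma_s'$ is the characteristic function of a probability measure $\nu_s$. Hence $a_s(m)=\int\widehat\chi(m-\omega)\,d\nu_s(\omega)$. As $\chi$ is integrable and $\chi''$ is a finite measure, $|\widehat\chi(\xi)|\le C/(1+\xi^2)$. Summing over $m$ gives a bound uniform in $s$.
2. The total variation of $\chi\sigma_s'$ is at most $V+2$, so $|a_s(m)|\le(V+2)/m$.
3. Bessel's inequality gives $\sum_m|a_s(m)|^2\le2\pi^2$. By Cauchy–Schwarz, the sum is at most $C\sqrt\Omega$. ∎

### A.2 Proof of Theorem 4.4

Fix $f$ as in (2).

**Step 1: Expanding a layer.** Fix $1\le l<L$. Let $v_j$ be the $j$-th column of $W_{l+1}$, and define $b_j\ge0$ by

$$b_j^2=\|\text{row } j\text{ of }W_l\|^2+\|v_j\|^2.$$

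Then $\sum_jb_j^2\le2$. Indices with $b_j=0$ contribute nothing, and we omit them. Abbreviate by $\psi_j,T_j,c_{j,m},\theta_{j,m}$ the objects of Lemma 3.1 at scale $s_lb_j$. Define

$$G_l(z)=\sum_jv_jb_j\,\psi_j(z_j/b_j),\qquad \widetilde G_l(z)=\sum_jv_jb_j\,T_j(z_j/b_j).$$

Since the operator norm of $W_{l+1}$ is at most one,

$$G_l\text{ is 1-Lipschitz},\qquad \sup_z\|G_l(z)-\widetilde G_l(z)\|\le\sqrt2\,\tau. \tag{5}$$

In (2), the vector multiplied by $W_l$ has norm at most one. Thus $|(z_l)_j|\le b_j$. The identity $b\,\sigma_{sb}(z/b)=\sigma_s(z)$ now gives $G_l(z_l)=z_{l+1}$.

**Step 2: Sampling a unit.** Choose a pair $(j,m)$ with probability

$$\pi(j,m)=\frac{b_j^2\,c_{j,m}}{2\kappa(1+m)}.$$

These numbers sum to at most one. With $e_j$ the $j$-th coordinate vector, set

$$\alpha=\frac m{b_j}e_j,\qquad o=2\sqrt e\,\kappa(1+m)\frac{v_j}{b_j},\qquad \theta=\theta_{j,m}.$$

With the remaining probability, set $(\alpha,o,\theta)=(0,0,0)$.

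We have $\sum_m\pi(j,m)(1+m)^2\le b_j^2/2$ and $\|v_j\|\le b_j$. Consequently,

$$\mathbb E[\alpha\alpha^\top]\preceq\tfrac12I,\qquad \mathbb E\|o\|^2\le4e\kappa^2\le11\kappa^2,\qquad \|o\|\le2\sqrt e\,\kappa(1+\Omega). \tag{6}$$

Let $\xi$ be an independent standard Gaussian. Since $\mathbb E\sin(a+\xi)=e^{-1/2}\sin a$, for every $z$ we have

$$\mathbb E\big[o\,\sin(\alpha^\top z+\theta+\xi)\big]=\widetilde G_l(z). \tag{7}$$

**Step 3: Defining $Q_f$.** For each $1\le l<L$, draw $k$ copies $(\alpha_i,o_i,\theta_i)$ of the triple for that layer, with all draws independent. Let $A_l$ have rows $\alpha_i^\top$, and let

$$B_l=\frac1{\sqrt k}\big[o_1\cos\theta_1,\dots,o_k\cos\theta_k,\ o_1\sin\theta_1,\dots,o_k\sin\theta_k\big].$$

Also put $B_0=[W_1,0]$, with one zero column appended. Define

$$\overline U_l=A_lB_{l-1}\quad(l<L),\qquad \overline U_L=\sqrt k\,B_{L-1}.$$

Let $Q_f$ be the law of $U=\overline U+\Xi$, where $\Xi\sim\Gamma$ is independent of everything else. This law does not depend on the input $x$.

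By (6) and $\|W_1\|_F\le1$, we have $\mathbb E\|B_l\|_F^2\le11\kappa^2$ for every $l\ge0$. The matrices $A_l$ and $B_{l-1}$ are independent, so (6) also gives

$$\mathbb E\|A_lB_{l-1}\|_F^2\le\frac k2\,\mathbb E\|B_{l-1}\|_F^2.$$

Hence $\mathbb E\|\overline U\|_F^2\le11\kappa^2Lk\le2K$, which proves the second-moment bound. By convexity of relative entropy,

$$\mathrm{KL}(Q_f\|\Gamma)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\overline U,I)\,\|\,\Gamma\big)=\tfrac12\mathbb E\|\overline U\|_F^2\le K.$$

**Step 4: Propagating the error.** Fix $x$ and put $\hat z_l=B_{l-1}h_{l-1}$, so that $\hat z_1=z_1$. Let $\mathcal H_{l-1}$ be the $\sigma$-field generated by the triples and the noise of layers $1,\dots,l-1$. Both $h_{l-1}$ and $\hat z_l$ are $\mathcal H_{l-1}$-measurable.

Let $l<L$ and condition on $\mathcal H_{l-1}$. Since $\|h_{l-1}\|=1$, the coordinates $\xi_i$ of $\Xi_lh_{l-1}$ are independent standard Gaussians, and they are independent of the triples of layer $l$. Moreover, $(U_lh_{l-1})_i=\alpha_i^\top\hat z_l+\xi_i$. The addition formula for the sine gives

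$$\hat z_{l+1}=\frac1k\sum_{i=1}^ko_i\sin(\alpha_i^\top\hat z_l+\theta_i+\xi_i).$$

By (6) and (7), the error $\mathcal E_l=\hat z_{l+1}-\widetilde G_l(\hat z_l)$ is conditionally an average of $k$ independent centered vectors $\zeta_i$ with

$$\|\zeta_i\|\le7\kappa(1+\Omega),\qquad \mathbb E[\|\zeta_i\|^2\mid\mathcal H_{l-1}]\le11\kappa^2.$$

We use the inequality of Pinelis and Sakhanenko (1986). For independent centered bounded vectors in a Hilbert space and $\lambda>0$, it states that

$$\mathbb E\cosh\Big(\lambda\Big\|\sum_i\zeta_i\Big\|\Big)\le\prod_i\mathbb E\big[e^{\lambda\|\zeta_i\|}-\lambda\|\zeta_i\|\big].$$

Take $\lambda=c_1\tau/\kappa^2$, where the absolute constant $c_1\le1/22$ is small enough that $7\lambda\kappa(1+\Omega)\le1$. This is possible because $\Omega\le C/\tau$ and $\kappa\ge1$. Since $e^a-a\le1+a^2$ on $[0,1]$,

$$\mathbb E\big[e^{\lambda k\|\mathcal E_l\|}\mid\mathcal H_{l-1}\big]\le2e^{11\kappa^2\lambda^2k}\le2e^{\lambda k\tau/2}. \tag{8}$$

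The output error $\mathcal E_L=g_U(x)-\hat z_L$ is conditionally $\mathcal N(0,1/k)$, so it also satisfies (8). The tower property and Markov's inequality give

$$\Pr\Big[\sum_{l=1}^L\|\mathcal E_l\|\ge L\tau\Big]\le\Big(2e^{-c_1k\tau^2/(2\kappa^2)}\Big)^L\le\delta,$$

provided $C_0$ in Definition 4 is large enough.

Finally, (5) implies

$$\|\hat z_{l+1}-z_{l+1}\|\le\|\hat z_l-z_l\|+\sqrt2\,\tau+\|\mathcal E_l\|.$$

Outside the exceptional event, summing over the layers gives $|g_U(x)-f(x)|<3L\tau=\gamma/8$. ∎

## Appendix B. Risk Bounds for the Private Gibbs Algorithm

**Overview.** Appendix B.1 proves a Rademacher bound without logarithms. Appendices B.2 and B.3 then prove Theorems 4.1 and 4.3. We repeatedly use the Gibbs variational inequality: for bounded measurable $F$ and any probability measure $Q$,

$$\mathbb E_QF\le\mathrm{KL}(Q\|\Gamma)+\log\int e^F\,d\Gamma. \tag{9}$$

### B.1 An Intermediate Result Towards the Proof of Theorem 4.1

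**Lemma B.1 (Rademacher Complexity of Sigmoidal Nets).** Let $x_1,\dots,x_n$ lie in the unit ball, and let $\epsilon_i$ be independent uniform signs. In the sigmoidal case,

$$\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_if(x_i)\le45L^{3/2}\sqrt n.$$

*Proof.* Here $\sigma_s(z)=\tanh(sz)/s$, and we set $\sigma_0(z)=z$. Let $\mathcal G_1$ be the class of linear functions of norm at most one. Let $\mathcal G_{l+1}$ be the convex hull of $\{\sigma_s\circ g:s\ge0,\ g\in\mathcal G_l\}$. Each class is symmetric, contains zero, and takes values in $[-1,1]$.

Suppose $\|W\|_F\le1$, its nonzero rows are $w_j$, and $\|v\|\le1$. Then

$$v^\top\sigma_s(Wh)=\sum_jv_j\|w_j\|\;\sigma_{s\|w_j\|}\Big(\frac{w_j^\top h}{\|w_j\|}\Big),\qquad \sum_j|v_j|\,\|w_j\|\le1.$$

Induction on the layers shows that $\mathcal F\subset\mathcal G_L$.

Put $R_l=\mathbb E\sup_{g\in\mathcal G_l}\sum_i\epsilon_ig(x_i)$, so $R_1\le\sqrt n$. Fix $l$. For a function $F$ with $F(0)=0$, define

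$$X(F)=\sup_{g\in\mathcal G_l}\sum_i\epsilon_iF(g(x_i))\ge0.$$

Then $R_{l+1}=\mathbb E\sup_sX(\sigma_s)$. The contraction lemma (Mohri et al., 2018, Lemma 5.7) states that $\mathbb EX(F)\le aR_l$ if $F$ is $a$-Lipschitz on $[-1,1]$.

Write $\dot\sigma_s=\partial_s\sigma_s$. Direct differentiation gives

$$\dot\sigma_s(z)=\frac{sz\operatorname{sech}^2(sz)-\tanh(sz)}{s^2},\qquad \partial_z\dot\sigma_s(z)=-2z\operatorname{sech}^2(sz)\tanh(sz).$$

Both $2\operatorname{sech}^2a\,|\tanh a|$ and $2|a|\operatorname{sech}^2a$ are at most one. So on $[-1,1]$ the functions $\sigma_s$ and $\partial_z\dot\sigma_s$ are bounded by $\min\{1,1/s\}$, and $\dot\sigma_s$ is bounded by $\min\{1,1/s^2\}$. In particular,

$$|\sigma_s|\le\frac2{1+s},\qquad |\partial_z\dot\sigma_s|\le\frac2{1+s},\qquad |\dot\sigma_s|\le\frac4{(1+s)^2}.$$

For $j\ge0$ let $a_j=e^{j/L}-1$ and

$$Y_j=X(\sigma_{a_j})+\int_{a_j}^{a_{j+1}}X(\dot\sigma_s)\,ds.$$

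Then $X(\sigma_s)\le Y_j$ for $s\in[a_j,a_{j+1}]$. Contraction gives $\mathbb EY_j\le(1+2/L)R_l$. Flipping one sign changes $Y_j$ by at most $12e^{-j/L}$, so the Efron–Stein inequality gives $\operatorname{Var}Y_j\le36ne^{-2j/L}$. Since $\sum_je^{-2j/L}\le1+L/2\le L$,

$$R_{l+1}\le\sup_j\mathbb EY_j+\Big(\sum_j\operatorname{Var}Y_j\Big)^{1/2}\le(1+2/L)R_l+6\sqrt{nL}.$$

Iterating yields $R_L\le6e^2L^{3/2}\sqrt n\le45L^{3/2}\sqrt n$. ∎

### B.2 Proof of Theorem 4.1

**Step 1: Privacy.** Each summand in (3) lies in $[0,3]$. Replacing one example therefore changes $\Phi_S^\star$ by at most $3$. Lemma 3.2 with $t=\varepsilon/6$ gives $\varepsilon$-privacy.

**Step 2: A width-free bound on the free energy.** For $f\in\mathcal F_0$, apply (9) with $Q=Q_f$ and $F=-t\Phi_S^\star$. Theorem 4.4 gives

$$-\log Z_S\le t\Big(\sum_i\varphi(y_if(x_i))+2n\delta\Big)+K.$$

The function $\varphi$ is continuous, $\varphi(z)\le\mathbf 1\{z\le\gamma\}$, and $\mathcal F_0$ is dense in $\mathcal F$. Taking the infimum over $f$ gives

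$$-\log Z_S\le tn(\mathrm{OPT}_S+2\delta)+K. \tag{10}$$

**Step 3: From the score to the population risk.** The function $\varphi$ takes values in $[0,1]$ and is $(2/\gamma)$-Lipschitz. Combine Lemma B.1 and contraction with the Rademacher generalization bound (Mohri et al., 2018, Theorem 3.3). With probability at least $1-\beta/2$, all $f\in\mathcal F_0$ satisfy

$$\mathbb E_P\varphi(yf(x))\le\frac1n\sum_i\varphi(y_if(x_i))+\Delta,\qquad \Delta=\frac{180L^{3/2}}{\gamma\sqrt n}+\sqrt{\frac{\log(2/\beta)}{2n}}. \tag{11}$$

For two sets of weights $U,U'$, define

$$I_{U,U'}(x)=\mathbf 1\{|g_U(x)-g_{U'}(x)|\ge\gamma/4\},$$

$$Y_S(U,U')=n\,\mathbb E_PI_{U,U'}-2\sum_iI_{U,U'}(x_i),\qquad \Theta_S(U)=\int e^{tY_S(U,U')}\,d\Gamma(U').$$

Fix $U,U'$ and let $a=\mathbb E_PI_{U,U'}$. Since $1-e^{-2t}\ge t$ for $t\le1/2$,

$$\mathbb E_Se^{tY_S(U,U')}\le\exp\big(na\,[t-(1-e^{-2t})]\big)\le1.$$

Hence $\mathbb E_S\Theta_S(U)\le1$ for every fixed $U$.

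By Theorem 4.4 and the triangle inequality, for all $f,U,x$,

$$\mathbf 1\{|g_U(x)-f(x)|\ge\gamma/2\}-\delta\ \le\ \mathbb E_{U'\sim Q_f}I_{U,U'}(x)\ \le\ \mathbf 1\{|g_U(x)-f(x)|\ge\gamma/8\}+\delta.$$

Also, if $y\,g_U(x)\le0$, then either $\varphi(yf(x))=1$ or $|g_U(x)-f(x)|\ge\gamma/2$. On the event (11), it follows that for all $U$ and $f\in\mathcal F_0$,

$$n\mathcal R(g_U)\le\sum_i\Big[\varphi(y_if(x_i))+2\cdot\mathbf 1\{|g_U(x_i)-f(x_i)|\ge\gamma/8\}\Big]+n(\Delta+3\delta)+\mathbb E_{U'\sim Q_f}Y_S(U,U').$$

By (9), the last term is at most $(K+\log\Theta_S(U))/t$, which does not depend on $f$. Taking the infimum over $f$ gives

$$tn\,\mathcal R(g_U)\le t\Phi_S^\star(U)+\log\Theta_S(U)+K+tn(\Delta+3\delta). \tag{12}$$

By the definition of $\mu_S$,

$$\mathbb E_S\,\mathbb E_{U\sim\mu_S}\big[Z_S\,e^{t\Phi_S^\star(U)}\,\Theta_S(U)\big]=\int\mathbb E_S\Theta_S(U)\,d\Gamma(U)\le1.$$

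Markov's inequality shows that, with probability at least $1-\beta/2$,

$$t\Phi_S^\star(U)+\log\Theta_S(U)\le-\log Z_S+\log(2/\beta). \tag{13}$$

Combining (10), (12) and (13), with probability at least $1-\beta$,

$$\mathcal R(g_U)\le\mathrm{OPT}_S+\Delta+5\delta+\frac{12K+6\log(2/\beta)}{\varepsilon n}.$$

Let $u=\gamma^2\varepsilon n$. Then $\delta\le\Psi(u)$, and $K/(\varepsilon n)\le CL^3\log(e+u)/u$ because $\kappa\le C$. For $u\ge1$ the latter is at most $CL^3\Psi(u)$. For $u<1$ we have $\Psi(u)\ge1/4$, and the theorem follows from $\mathcal R\le1$. ∎

### B.3 Proof of Theorem 4.3

Consider any bounded score $\Phi_S\ge M_S$ and any base probability measure independent of $S$. For fixed $U$, the variable $M_S(U)$ is binomial, so

$$\mathbb E_Se^{-t\Phi_S(U)}\le\exp\big(-n(1-e^{-t})\mathcal R(g_U)\big).$$

Integrating against the base measure gives

$$\mathbb E_S\,\mathbb E_{U\sim\mu_S}\big[Z_S\exp\big(n(1-e^{-t})\mathcal R(g_U)\big)\big]\le1.$$

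Since $t/(1-e^{-t})\le1+t$, with probability at least $1-\beta/2$ we have

$$\mathcal R(g_U)\le(1+t)\,\frac{-\log Z_S+\log(2/\beta)}{tn}.$$

By the choice of $t$, the guarantee (4) follows once we show that

$$-\log Z_S\le tn\,\mathrm{OPT}_S+CH. \tag{14}$$

Note that $K\le CH$ and $H\ge1$. For each $S$, fix a net $f$ attaining $\mathrm{OPT}_S$.

**(a)** Under $Q_f$, each example with $y_if(x_i)>\gamma$ is misclassified with probability at most $1/n$. Thus $\mathbb E_{Q_f}M_S\le n\,\mathrm{OPT}_S+1$, and (9) gives (14). Lemma 3.2 with $b=1$ gives privacy.

**(b)** Draw $J=\lceil4e^{2K}\log(2/\beta)\rceil$ sets of weights from $\Gamma$, independently of each other and of $S$. Run the Gibbs algorithm with score $M_S$ and their uniform distribution as base measure. Lemma 3.2 gives privacy for every realization of these weights.

Fix $S$ and let $E=\{U:M_S(U)\le n\,\mathrm{OPT}_S+2\}$. Markov's inequality, applied to the mistakes on examples with $y_if(x_i)>\gamma$, gives $Q_f(E)\ge1/2$. By data processing,

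$$K\ge Q_f(E)\log\frac1{\Gamma(E)}-\log2,$$

so $\Gamma(E)\ge e^{-2K}/4$. Hence, with probability at least $1-\beta/2$, some candidate lies in $E$. In that case

$$-\log Z_S\le t(n\,\mathrm{OPT}_S+2)+\log J,$$

which gives (14). Evaluating all candidates takes $O(Jn(kd+Lk^2))=d\,n^{O(D)}\log(2/\beta)$ operations.

**(c)** Let $\varphi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\gamma/2,\infty)$. Let $\omega:\mathbb R^N\to[0,1]$ be smooth, compactly supported, and equal to $1$ when $\|U\|_F^2\le n(2K+N)$. Use the score

$$\Phi_S(U)=\sum_i\Big[1-\omega(U)\big(1-\varphi_0(y_ig_U(x_i))\big)\Big].$$

Its summands lie in $[0,1]$, and $\Phi_S\ge M_S$. Theorem 4.4 and Markov's inequality give $Q_f(\omega\ne1)\le1/n$, so $\mathbb E_{Q_f}\Phi_S\le n\,\mathrm{OPT}_S+2$. An exact draw from $\mu_S$ therefore satisfies the conclusions of (a).

The potential $V_S=t\Phi_S+\frac12\|U\|_F^2$ is quadratic outside a fixed compact set. In particular it is a Villani function, as in Kumar et al. (2025). By compactness, $\nabla V_S$ is $\ell$-Lipschitz for some $\ell$ independent of $S$. Since $0\le t\Phi_S\le tn$, the perturbation lemma of Holley and Stroock (1987) gives a log-Sobolev inequality for $\mu_S$ with constant $a=e^{-tn}$. Also $\mathrm{KL}(\Gamma\|\mu_S)\le tn$.

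Let $\nu_j$ be the law of the $j$-th LMC iterate for $V_S$, started from $\Gamma$ with step size $h\le a/(4\ell^2)$. Theorem 1 of Vempala and Wibisono (2019) gives

$$\mathrm{KL}(\nu_j\|\mu_S)\le e^{-ahj}\,tn+8hN\ell^2/a.$$

By Pinsker's inequality, we can choose $h$ and $j$ independently of $S$ so that $\nu_j$ is within $\delta_0/4$ of $\mu_S$ in total variation. This adds at most $\delta_0/4$ to the failure probability. It adds at most $(1+e^\varepsilon)\delta_0/4\le\delta_0$ to the privacy inequality. ∎

## Appendix C. Proof of Theorem 4.2

**Step 1: Wide sigmoidal nets approximate linear functions.** Let $\|w\|\le1$, and let $\mathbf 1\in\mathbb R^p$ be the all-ones vector. Take

$$W_1=p^{-1/2}\mathbf 1w^\top,\qquad W_l=p^{-1}\mathbf 1\mathbf 1^\top\quad(1<l<L),\qquad W_L=p^{-1/2}\mathbf 1^\top.$$

All Frobenius norms are at most one. The net (2) applies the scalar maps $\sigma_{s_l/\sqrt p}$ successively to $w^\top x$. These maps tend uniformly to the identity on $[-1,1]$ as $p\to\infty$. Consequently,

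$$\mathrm{OPT}_S\le\frac1n\#\{i:y_iw^\top x_i<2\gamma\}\qquad\text{for every }\|w\|\le1. \tag{15}$$

**Step 2: The statistical term.** Let $q=\min\{n,\lfloor1/(4\gamma^2)\rfloor\}$. Let $x$ be uniform on $q$ orthonormal vectors $e_j$, and let $y$ be an independent uniform sign. Every classifier has risk at least $1/2$.

Let $X_j$ be the sum of the sampled labels at $e_j$. Choose $w=q^{-1/2}\sum_j\pm e_j$, with signs agreeing with the majority labels. Then (15) gives

$$\mathrm{OPT}_S\le\frac12-\frac1{2n}\sum_j|X_j|.$$

With $a=n/q\ge1$, we have $\mathbb EX_j^2=a$ and $\mathbb EX_j^4\le a+3a^2\le4a^2$. Hölder's inequality gives $\mathbb E|X_j|\ge\sqrt a/2$. The expected excess is therefore at least

$$\frac14\sqrt{\frac qn}\ge c\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}.$$

**Step 3: The privacy term.** Now set

$$q=\Big\lfloor\frac1{40\gamma^2}\Big\rfloor\ge1,\qquad u=\frac{\varepsilon n}q,\qquad v=e+u,\qquad M=\Big\lceil\frac{16v}{\log v}\Big\rceil.$$

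Using $\log v\le2\sqrt v$ and $v/\log v\ge1$, we obtain

$$e^{8u/M}\le\sqrt v\le M/8,\qquad M\le17v/\log v. \tag{16}$$

Take orthonormal vectors $e_0$ and $e_{j,b}$ for $j\in[q]$ and $b\in[M]$. Put $x_{j,b}=(e_0+e_{j,b})/\sqrt2$, and call $\{x_{j,b}:b\in[M]\}$ block $j$. For $\mathbf b\in[M]^q$, let $P_{\mathbf b}$ be uniform on these $qM$ points, with label $+1$ at each $x_{j,b_j}$ and $-1$ elsewhere. The unit vector

$$w=\frac{2\sum_je_{j,b_j}-e_0}{\sqrt{4q+1}}$$

has margin $(8q+2)^{-1/2}\ge2\gamma$ at every point. By (15), $\mathrm{OPT}_S=0$.

Fix $j$ and all coordinates of $\mathbf b$ except $b_j$. Write $\Pr_b$ for the law of the algorithm's output when $b_j=b$. Let $E_b$ be the event that the output is correct on all of block $j$ under that labeling. The events $E_b$ are disjoint.

Couple the samples for $b_j=b$ and $b_j=1$ by using the same inputs. The expected number of differing examples is at most $2n/(qM)$. So this number exceeds $8n/(qM)$ with probability at most $1/4$. Applying Definition 3 once for each differing example gives

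$$\Pr\nolimits_1(E_b)\ge e^{-8u/M}\big(\Pr\nolimits_b(E_b)-\tfrac14\big).$$

Since $\sum_b\Pr_1(E_b)\le1$, at most $4e^{8u/M}$ values of $b$ satisfy $\Pr_b(E_b)\ge1/2$. By (16), this is at most $M/2$.

Thus, for uniformly random $\mathbf b$, each block contains an error with probability at least $1/4$. Each error has mass $1/(qM)$. Summing over the blocks, some $\mathbf b$ satisfies

$$\mathbb E\,\mathcal R(\mathcal A(S))\ge\frac1{4M}\ge\frac{\Psi(u)}{68}.$$

Finally, $u\le80\gamma^2\varepsilon n$, the function $\Psi$ is decreasing, and $\Psi(80a)\ge\Psi(a)/80$. The last display is therefore at least $c\,\Psi(\gamma^2\varepsilon n)$.

Choose $d$ large enough for both constructions. The larger of the bounds in Steps 2 and 3 is at least half their sum, which proves the theorem. ∎
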